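# Dimension Is the Frontier of Tractability for Φ-Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Φ-equilibria interpolate between coarse correlated and correlated equilibria. Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer, and Sandholm (2025) computed them in time polynomial in the dimension of the deviation set, and left open whether this dependence is necessary. We show that it is.

- Take *any* $k$ linearly independent features on $n$-bit strings. After a fixed lifting that multiplies the dimension by $\mathrm{poly}(n)$, computing a Φ-equilibrium of a multilinear game takes $\Omega(k/n^2)$ queries to an exponentially accurate gradient oracle. The bound is unconditional and tight up to $\mathrm{poly}(n)$ factors. It holds even for drawing one sample from an equilibrium.
- For deviations of degree $\ell$, it is PPAD-hard to find a high-precision equilibrium that is a mixture of $d^{(1-\rho)\lfloor(\ell-1)/2\rfloor}$ product distributions, for every $\rho>0$. This holds in explicit two-player bilinear games of dimension $d$.

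The first proof hides a sequence of passwords in the span of the features. The second shows that an equilibrium contains a nested family of expected fixed points, and counts the dimensions that such a family must occupy.

## 1 Introduction

Which deviations can a mediator afford to protect against? A Φ-equilibrium is a distribution over recommendations from which no player gains by applying a map in Φ [GJ03, GGM08]. Linear maps can be handled in polynomial time [DFF+25]. Allowing all maps gives correlated equilibria, which are PPAD-hard to compute in polytope games under any polynomial support bound [ADF+26b].

Between these cases lies the algorithm of Zhang et al. [ZAT+25]. Given a feature map $m$ on a convex strategy set $\mathcal X$, they consider
$$\Phi^m=\{\phi:\mathcal X\to\mathcal X\ :\ \phi(x)=Km(x)+c\text{ for some }K,c\}.$$
They compute an $\epsilon$-approximate $\Phi^m$-equilibrium in time polynomial in $\log(1/\epsilon)$ and the dimension of $\Phi^m$. For online learning they give a lower bound for one particular family. For computation, their Table 1 lists the lower bound as an open question.

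One hard family would not show that dimension is the right measure. Features usually have algebraic structure, and one might hope that sufficiently structured features of exponential dimension can be handled implicitly. We prove a lower bound that depends on the features only through their *rank*, the dimension of the space of functions they span.

### 1.1 Our results: dimension is necessary

| Setting | Upper bound | Lower bound |
|---|---|---|
| Lift of any feature map of rank $k$ | $k\cdot\mathrm{poly}(n)$ queries (Proposition 2.1) | $\Omega(k/n^2)$ queries (Theorem 1.2) |
| Degree $\ell$, two-player bilinear games | $d^{O(\ell)}$ time [ZAT+25] | PPAD-hard with $d^{\Omega(\ell)}$ components (Theorem 1.4) |

#### 1.1.1 Every feature map

Let $m$ be a feature map on an arbitrary set $Z\subseteq\{\pm1\}^n$. We let a strategy contain several elements of $Z$, and let their features multiply its coordinates.

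**Definition 1.1.** A *lift* of $m$ consists of a compact set $\mathcal V\subseteq[-1,1]^d$, with $d\le\mathrm{poly}(n)$, and a feature map
$$\hat m(x)=\big(x,\ x\otimes m(z_0),\ \dots,\ x\otimes m(z_D),\ m_0(x)\big).$$
Here $z_0,\dots,z_D\in Z$, with $D\le n$, are designated groups of coordinates of $x\in\mathcal V$, and $m_0:\mathcal V\to[-1,1]^{\mathrm{poly}(n)}$. The strategy set is $\mathcal X=\operatorname{conv}\mathcal V$. We extend $\hat m$ to the rest of $\mathcal X$ by averaging over a fixed convex decomposition of each point.

If $m$ has rank $k$, then $\Phi^{\hat m}$ has dimension at most $k\cdot\mathrm{poly}(n)$.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $m$ be any feature map of rank $k\ge1$ on any $Z\subseteq\{\pm1\}^n$, and let $b\ge1$. There are*

- *a lift of $m$, in which $\mathcal V$ and $m_0$ depend only on $Z$ and $k$;*
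- *a precision $\epsilon=1/\mathrm{poly}(n)$; and*
- *a family of multilinear games on $\mathcal X$ with $\mathrm{poly}(n,b)$ players and $2^{-b}$-accurate gradient oracles,*

*such that every randomized algorithm making fewer than $ck/n^2$ queries fails on some game in the family:*

1. *If it outputs a distribution, in any representation, that distribution is an $\epsilon$-approximate $\Phi^{\hat m}$-equilibrium with probability less than $1/3$.*
2. *If it outputs one strategy profile, the law of that profile is not an $\epsilon$-approximate $\Phi^{\hat m}$-equilibrium.*

Together with Proposition 2.1, this gives a dichotomy. For any sequence of feature maps, equilibria for their lifts can be computed with polynomially many queries if and only if the rank is polynomial.

Bounding the coefficients of a deviation does avoid the dependence on dimension when $\epsilon$ is inverse polynomial. For example, an $\ell_1$ bound gives a logarithmic dependence on the number of features, through the reduction of Farina and Perdomo [FP26]. At high precision this advantage disappears.

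**Corollary 1.3.** *Suppose that $m$ is $0/1$-valued. Restrict $\Phi^{\hat m}$ to maps $\phi(x)=x+K\hat m(x)+c$ in which the absolute values of the entries of $K$ and $c$ sum to at most $1$. Then $\Omega(k/n^2)$ queries are still necessary at precision $4^{-n}/\mathrm{poly}(n)$.*

#### 1.1.2 Explicit two-player games

The main example in [ZAT+25] is the set of polynomial self-maps of degree at most $\ell$. For this class we need no lift, no oracle, and only two players. The *mixture size* of an output is the number of product distributions that it lists. Both the algorithm of [ZAT+25] and no-regret dynamics produce outputs of this form.

**Theorem 1.4.** *Fix $\ell\ge3$ and $\rho\in(0,1)$. In two-player bilinear games of dimension $d$, it is PPAD-hard to find a $2^{-\mathrm{poly}(d)}$-approximate degree-$\ell$ equilibrium of mixture size at most*
$$d^{(1-\rho)\lfloor(\ell-1)/2\rfloor}.$$
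*Each strategy set is a product of explicit three-dimensional convex bodies. The input length, including the precision, is $d^{O(1)}$ with an exponent independent of $\ell$.*

Hence, unless $\mathsf{PPAD}\subseteq\mathsf{FP}$, no algorithm lists such an equilibrium in time $f(\ell)L^{o(\ell)}$ on inputs of length $L$, for any function $f$. The exponent in [ZAT+25] is optimal up to a constant factor.

### 1.2 Technical approach

**Hiding a deviation in the span.** Bounded functions in the span of any $k$ independent features can take arbitrary small values on some $T=\Omega(k/n^2)$ points. We use these values to store $T$ random passwords along a binary tree. This gives one deviation $\phi$ and utilities $u_1,\dots,u_T$, where $u_t$ reveals only the first $t$ passwords. Against $u_t$, the deviation improves every strategy that is nearly uncorrelated with passwords $t,\dots,T$.

We have no control over the features away from the $T$ chosen points. A direct construction therefore loses a constant factor at every level of the tree. We prevent this by tensoring each strategy with a codeword of the point at which the features are evaluated. Errors then add across levels. The same device makes correlation with a password a *linear* statistic, which a multilinear game can estimate.

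**Nested expected fixed points.** For Theorem 1.4, two players imitate each other in several layers, each perturbed by a vector field $F$ at a different scale. At the scale of one layer, all earlier layers are nearly common knowledge. So $F$ has mean close to zero in each layer, even after reweighting by the square of a low-degree polynomial in the earlier layers. Unless the output reveals an approximate zero of $F$, each layer contributes new linearly independent functions on the components of the mixture.

### 1.3 Further related work

The closest work is by Anagnostides, Daskalakis, Farina, Golowich, Sandholm, and Zhang [ADF+26a, ADF+26b]. They prove PPAD-hardness of correlated equilibria with polynomial support in multilinear games with a constant number of players. They also give a query lower bound for concave games under the same support restriction. These results use unrestricted deviations. Their hardness result for finite-dimensional Φ concerns concave games.

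We borrow their ideas of imitation at several scales and of encoding a quadratic loss in the strategy set. The nested expected fixed points and the dimension count replace their entropy argument. Their results also cover explicit polytopes and, in some settings, inverse polynomial precision, which Theorem 1.4 does not.

Tree-structured adversaries come from the swap-regret lower bounds [DDFG24, PR24], and their embedding by random codewords from [DFG+24]. Revealing one random vector per query is a standard technique in oracle complexity [NY83, WS16]. Expected fixed points were introduced in [ZAFS24]. Sharper regret bounds for finite-dimensional Φ appear in [AFF+26, FP26].

## 2 Preliminaries

**Notation.** On vectors, $\|\cdot\|$ is the Euclidean norm. The span of $m$ is the span of its coordinate functions.

**Multilinear games.** Each player $i\in[N]$ has a convex compact strategy set $\mathcal X_i$ and utility $\langle G_i(x_{-i}),x_i\rangle$, where $G_i$ is affine in each other player's strategy. A distribution $\mu$ over profiles is an *$\epsilon$-approximate Φ-equilibrium* if
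$$\mathbb E_{x\sim\mu}\langle G_i(x_{-i}),\phi(x_i)-x_i\rangle\le\epsilon\qquad\text{for all }i\text{ and }\phi\in\Phi_i.$$

**Oracle access.** In the query model, $\mathcal X_i\subseteq[-1,1]^d$ and $G_i\in[-1,1]^d$. The algorithm knows the strategy sets and features, and has unlimited computation. A *$\tau$-accurate gradient oracle* is a fixed function that maps a profile $x\in\prod_i\mathcal X_i$ to all the vectors $G_i(x_{-i})$, with error at most $\tau$ in each coordinate.

An *expected fixed point* of $\phi:\mathcal X\to\mathcal X$ is a distribution with $\mathbb E[\phi(x)-x]=0$. Every such map has one [ZAT+25, Section 4]. Replacing the ellipsoid method in [ZAT+25] by the center-of-gravity method gives the following bound, proved in Appendix A.

**Proposition 2.1.** *Suppose that the sets $\Phi^{m_i}$ contain the identity and have total dimension $k_{\rm tot}\ge1$. For $\epsilon\le1$, an $\epsilon$-approximate equilibrium can be found with $O(k_{\rm tot}\log(2Nd/\epsilon))$ queries to an $\epsilon/(4d)$-accurate oracle.*

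## 3 A hidden deviation in every feature map

### 3.1 Bounded interpolation

A class $\mathcal F$ *shatters* a set $S$ *with margin* $a$ if there are levels $(r_z)_{z\in S}$ such that, for each $y\in\{\pm1\}^S$, some $f\in\mathcal F$ satisfies $y_z(f(z)-r_z)\ge a$ on $S$.

We use a theorem of Alon, Ben-David, Cesa-Bianchi, and Haussler [ABCH97]; see also [AB99, Theorem 12.8]. Let $\mathcal F$ be a class of $[0,1]$-valued functions on at most $2^n$ points. If the largest set it shatters with margin $1/32$ has size $s\ge1$, then $\mathcal F$ is covered by $2^{O(sn^2)}$ sup-norm balls of radius $1/8$.

**Lemma 3.1.** *There is an absolute constant $c_0>0$ such that the following holds. For every $k$-dimensional space $E$ of functions on $Z$, there is $S\subseteq Z$ with $|S|\ge\max\{1,c_0k/n^2\}$ such that every function $S\to[-\frac1{16},\frac1{16}]$ extends to some $f\in E$ with $\|f\|_\infty\le1$.*

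*Proof.* Let $\mathcal B$ be the sup-norm unit ball of $E$. By comparing volumes, $\mathcal B$ contains at least $2^k$ functions at pairwise distance greater than $1/2$. Covering $(1+\mathcal B)/2$ by balls of radius $1/8$ therefore takes at least $2^k$ balls. This class shatters at least one point, so the cited theorem shows that $\mathcal B$ shatters a set $S$ of the claimed size with margin $1/16$.

Let $f_y$ realize the pattern $y$. Then $f=(f_y-f_{-y})/2$ lies in $\mathcal B$ and satisfies $y_zf(z)\ge1/16$ on $S$. Thus the restriction of $\mathcal B$ to $S$ is a compact convex set whose support function is at least $\|\cdot\|_1/16$. It contains $[-\frac1{16},\frac1{16}]^S$. ∎

Apply the lemma to the span of $m$. Let $T=2^D$ be the largest power of two not exceeding $\max\{1,c_0k/n^2\}$, and set
$$\eta=\frac1{32},\qquad A=\frac{4n}{\eta^2},\qquad \nu=\frac1{16A(D+1)},\qquad \gamma=\frac{\nu^2}{2A}.$$
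The password length $M=\mathrm{poly}(n)$ is chosen in Section 4.

### 3.2 The lift

Let $\mathbb F$ be a field of size $q\in[n/\nu,2n/\nu]$. Read $z\in Z$ as the $0/1$ coefficient vector of a polynomial $P_z$ of degree less than $n$. Let $e(z)\in\mathbb R^{\mathbb F\times\mathbb F}$ have entry $q^{-1/2}$ at each $(a,P_z(a))$ and zero elsewhere. These are unit vectors, and
$$0\le\langle e(z),e(z')\rangle\le\nu\qquad(z\ne z').\tag{1}$$

A *block* is a vector
$$B(z,h,\sigma)=\big(z,\ e(z)\otimes(1,h,\sigma)\big).$$
It has a *label* $z\in Z$, a *memory* $h=(h^L,h^R,h^P)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^M$, and a scalar $\sigma$ with $\|h\|^2\le\sigma\le1$. The set $\mathcal V$ consists of all sequences of $D+1$ blocks $B(z_j,h_j,\sigma_j)$, $0\le j\le D$. Its ambient dimension is $d\le\mathrm{poly}(n)\cdot M$.

Define $\operatorname{dec}(h)=\operatorname{sign}(h^R)$ if $\|h^P\|>\eta/2$, and $\operatorname{dec}(h)=\operatorname{sign}(h^L)$ otherwise. If the result is outside $Z$, replace it by a fixed element of $Z$. The auxiliary map $m_0$ lists $(h_0,\sigma_0)$ and the blocks $B(\operatorname{dec}(h_{j-1}),h_j,\sigma_j)$ for $1\le j\le D$.

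### 3.3 Passwords, utilities, and the deviation

Consider the complete binary tree with leaves $1,\dots,T$ from left to right. Give each node $v$ a label $z_v\in S$, with distinct labels at each depth. For an internal node $v$, let $v0$ and $v1$ be its children, and let $s(v)$ be the first leaf below the right child $v1$.

Draw independent uniform *passwords* $\pi_1,\dots,\pi_T\in\{\pm M^{-1/2}\}^M$. For internal nodes $v$ and leaves $t$, put
$$W_v=\eta\Big(\frac{z_{v0}}{\sqrt n},\ \frac{z_{v1}}{\sqrt n},\ \pi_{s(v)}\Big),\qquad W_t=\eta\,(0,0,\pi_t).$$
For each depth $j$ there is a map $f_j:Z\to\mathbb R^{2n+M}$, with coordinates in the span of $m$, such that
$$f_j(z_v)=W_v\ \text{ for all }v\text{ of depth }j,\qquad \|f_j(z)\|\le1\ \text{ for all }z\in Z.$$
To obtain it, apply Lemma 3.1 to each coordinate with values $\pm1/16$ or $0$. Then scale the first $2n$ coordinates by $1/(2\sqrt n)$ and the others by $1/(2\sqrt M)$.

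**Utilities.** Fix a leaf $t$, with root-to-leaf path $v_0,\dots,v_D$. Let $w_j=W_{v_j}$, except that we replace the password part by zero if the path turns left at $v_j$. Define $u_t\in[-1,1]^d$ to have $j$th block $(0,\,e(z_{v_j})\otimes(1,2\nu w_j,-\nu))$. For $x\in\mathcal V$,
$$\langle u_t,x\rangle=\sum_{j=0}^D\kappa_j\Big(1+\nu\big(2\langle w_j,h_j\rangle-\sigma_j\big)\Big),\qquad \kappa_j=\langle e(z_j),e(z_{v_j})\rangle.\tag{2}$$
A right turn at $v$ implies $s(v)\le t$. Hence $u_t$ depends only on $\pi_1,\dots,\pi_t$.

**The deviation.** We use two operations on block $j$.

- *Relabeling* replaces $z_j$ by $\operatorname{dec}(h_{j-1})$, or by the label of the root if $j=0$.
- *Updating* keeps $z_j$ and, with $f=f_j(z_j)$, replaces $(h_j,\sigma_j)$ by
$$h'=(1-\nu)h_j+\nu f,\qquad \sigma'=(1-\nu)^2\sigma_j+2\nu(1-\nu)\langle h_j,f\rangle+\nu^2.$$

Since $\|f\|\le1$, we have $\|h'\|^2\le\sigma'\le1$. So both operations produce blocks.

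Block $j$ of $\phi(x)$ is the convex combination with weight $1/2$ on the updated block, weight $\nu^2/A$ on the relabeled block, and the remaining weight on the original block. The updated block is linear in $x$ and $x\otimes m(z_j)$. The relabeled block is affine in $m_0(x)$. Thus $\phi$ is affine in $\hat m$ and maps $\mathcal V$ into $\mathcal X$. By the way $\hat m$ was extended, $\phi\in\Phi^{\hat m}$.

For a node $v$ of depth $j$ and $s\in[T]$, let $a_{v,s}\in\mathbb R^d$ be the unit vector $e(z_v)\otimes\pi_s$, placed in the password coordinates of block $j$. On $\mathcal V$ it satisfies
$$\langle a_{v,s},x\rangle=\langle e(z_j),e(z_v)\rangle\,\langle h_j^P,\pi_s\rangle.$$

**Lemma 3.2.** *For each leaf $t$ there are coefficients $c_j\in[0,1]$ and indices $s_j\ge t$, independent of the passwords, such that for all $x\in\mathcal X$,*
$$\langle u_t,\phi(x)-x\rangle\ \ge\ \gamma-\nu^2\sum_{j=0}^Dc_j\langle a_{v_j,s_j},x\rangle.\tag{3}$$

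*Proof.* The right side is affine in $x$, so it suffices to treat $x\in\mathcal V$. Write $\chi_j=\mathbf 1\{z_j=z_{v_j}\}$ and $E_j=\|h_j-w_j\|^2$. By (1), $\chi_j\le\kappa_j\le\chi_j+\nu$.

*Gain from relabeling.* We have $|2\langle w_j,h_j\rangle-\sigma_j|\le3$. By (2), changing label $j$ to $z$ therefore gains at least $\mathbf 1\{z=z_{v_j}\}-\chi_j-4\nu$.

If $E_{j-1}<1/A$, then $\|h_{j-1}-w_{j-1}\|<\eta/(2\sqrt n)$. In that case the decoder identifies the turn and every sign correctly, and returns $z_{v_j}$. Hence
$$\mathbf 1\{\operatorname{dec}(h_{j-1})=z_{v_j}\}\ge\chi_{j-1}(1-AE_{j-1}).$$
Label $0$ is always set correctly. Summing over $j$ and telescoping, the relabeling gains total at least
$$1-\chi_D-A\sum_{j<D}\chi_jE_j-4\nu(D+1).\tag{4}$$

*Gain from updating.* Drop the index $j$. Updating changes $2\langle w,h\rangle-\sigma$ by
$$2\nu\langle w,f-h\rangle+(2\nu-\nu^2)\sigma-2\nu(1-\nu)\langle h,f\rangle-\nu^2\ \ge\ 2\nu\langle w-h,f-h\rangle-4\nu^2,$$
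where we used $\|h\|^2\le\sigma\le1$.

If $\chi_j=1$, then $f=W_{v_j}$. If $\chi_j=0$, then $\kappa_j\le\nu$ and $\langle w-h,f-h\rangle\ge-\|w-f\|^2/4\ge-1$. In either case, updating block $j$ gains at least
$$2\nu^2\big(\chi_j\langle w_j-h_j,W_{v_j}-h_j\rangle-3\nu\big).\tag{5}$$

*Combining the gains.* For $j<D$, the vector $W_{v_j}-w_j$ is orthogonal to $w_j$. So the inner product in (5) equals $E_j-\langle h_j,W_{v_j}-w_j\rangle$. For $j=D$, it equals $\|h_D-W_t\|^2\ge\eta^2-2\langle h_D,W_t\rangle$.

Add (4) with weight $\nu^2/A$ and each bound (5) with weight $1/2$. The terms $\chi_jE_j$ cancel, leaving
$$\frac{\langle u_t,\phi(x)-x\rangle}{\nu^2}\ge\frac{1-\chi_D}A+\chi_D\eta^2-\sum_{j<D}\chi_j\langle h_j,W_{v_j}-w_j\rangle-2\chi_D\langle h_D,W_t\rangle-7\nu(D+1).$$
The first two terms sum to at least $1/A$. In the inner-product terms, replace each $\chi_j$ by $\kappa_j$, at a total cost of at most $\nu(D+1)$. The constant that remains is $1/A-8\nu(D+1)=1/(2A)$.

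Finally, $W_{v_j}-w_j$ is zero at a right turn. At a left turn it equals $\eta(0,0,\pi_{s(v_j)})$, with $s(v_j)>t$. This gives (3), with $c_j\in\{0,\eta\}$ for $j<D$, and with $c_D=2\eta$ and $s_D=t$. ∎

**Remark 3.3.** If an online learner receives $u_1,u_2,\dots$, then the sum in (3) has mean zero in every round. Its expected average $\Phi^{\hat m}$-regret therefore stays at least $\gamma$ for $\Omega(k/n^2)$ rounds. The bound in [ZAT+25] is of order $\sqrt k$, for one family.

## 4 A query lower bound for multilinear games

For $y\in\mathbb R^d$, define
$$\Psi_s(y)=\max_v|\langle a_{v,s},y\rangle|.$$
This function is $1$-Lipschitz and depends on no password other than $\pi_s$. Put $\theta=1/(8A(D+1))$, and define the *stage* of $y$ by
$$\operatorname{st}(y)=\min\big\{T,\ 1+\max\{s:\Psi_s(y)>\theta\}\big\},\qquad\max\emptyset=0.$$
Choose $M=\mathrm{poly}(n)$ so that
$$4T^3e^{-M\theta^2/8}\le\gamma/(100d).\tag{6}$$
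This is possible because $T\le2^n$, the numbers $\theta$ and $\gamma$ do not depend on $M$, and $d$ grows linearly in $M$.

### 4.1 The game

There are $N$ players, each with strategy set $\mathcal X$. Given a profile, write $\bar x=\frac1N\sum_ix_i$.

For each player $j$, independently form a random vector $Y_j$ as follows. Choose a uniform coordinate and a random sign whose mean is that coordinate of $x_j$. Let $Y_j$ have $d$ times this sign in the chosen coordinate, and zero elsewhere. Then $\mathbb EY_j=x_j$, and the law of $Y_j$ is affine in $x_j$.

Let $\omega=\theta/(6\sqrt d)$, and let $U$ be independent and uniform on $[-\omega,\omega]^d$. For $0\le i\le N$, put
$$y_i=U+\frac1N\sum_{j\in[N]\setminus\{i\}}Y_j,\qquad G_i=\mathbb E\,u_{\operatorname{st}(y_i)}.$$
For $i\ge1$, the vector $G_i$ does not depend on $x_i$ and is affine in each other strategy. These vectors are the gradients of a multilinear game. The vector $G_0$ is used only in the analysis.

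Shifting one coordinate of $U$ by $d/N$ changes its law by at most $d/(2N\omega)$ in total variation. Hence
$$\|G_i-G_0\|_\infty\le d/(N\omega).\tag{7}$$
Let $\mathcal E_i$ be the event $\|y_i-\bar x\|_\infty\le3\omega$. On this event, $\|y_i-\bar x\|\le\theta/2$. If $d/N\le\omega$, Hoeffding's inequality gives
$$\Pr[\mathcal E_i^c]\le\lambda:=2d\,e^{-N\omega^2/(2d^2)}.$$
Choose $N=\mathrm{poly}(n,b)$ so that
$$d/N\le\omega,\qquad\lambda\le2^{-b},\qquad 3d\lambda+2d^2/(N\omega)\le\gamma/4.$$
The oracle returns the vectors $\mathbb E[u_{\operatorname{st}(y_i)}\mathbf 1_{\mathcal E_i}]$. It is $2^{-b}$-accurate.

### 4.2 Equilibria reveal the last password

Call a profile *informed* if $\Psi_T(\bar x)>\theta/2$. Set $\epsilon=\gamma/8$.

**Lemma 4.1.** *Every $\epsilon$-approximate $\Phi^{\hat m}$-equilibrium gives probability at least $\gamma/(24d)$ to informed profiles.*

*Proof.* Consider a profile that is not informed. On $\mathcal E_0$ we have $\Psi_T(y_0)\le\theta$. So $t=\operatorname{st}(y_0)$ satisfies $\Psi_s(y_0)\le\theta$, and hence $\Psi_s(\bar x)\le2\theta$, for all $s\ge t$. Averaging (3) over the players gives
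$$\frac1N\sum_i\langle u_t,\phi(x_i)-x_i\rangle\ge\gamma-2\theta\nu^2(D+1)=\gamma/2.$$
Outside $\mathcal E_0$, the left side is at least $-2d$. Taking expectations and using (7),
$$\frac1N\sum_i\langle G_i,\phi(x_i)-x_i\rangle\ge\frac\gamma2-3d\lambda-\frac{2d^2}{N\omega}\ge\frac\gamma4.$$
At an informed profile, this average is at least $-2d$. If informed profiles have probability $P$ under an equilibrium, then $(1-P)\gamma/4-2dP\le\gamma/8$. This gives the claim. ∎

**Lemma 4.2.** *An algorithm that makes fewer than $T$ queries outputs an informed profile with probability at most $\gamma/(100d)$, over its coins and the passwords.*

*Proof.* Pad the algorithm to $T-1$ queries, and call its output the $T$th profile. Consider a simulation that answers query $t$ with the stage function replaced by
$$\operatorname{st}_t(y)=1+\max\{s<t:\Psi_s(y)>\theta\}\le t.$$
The simulated answer depends only on the query and on $\pi_1,\dots,\pi_t$. By induction, the $t$th simulated profile is independent of $\pi_t,\dots,\pi_T$.

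For fixed $\bar x\in\mathcal X$, the quantity $\langle a_{v,s},\bar x\rangle$ is the inner product of $\pi_s$ with a fixed vector of norm at most $1$. Its absolute value exceeds $\theta/2$ with probability at most $2e^{-M\theta^2/8}$. Take a union bound over $t$, over $s\ge t$, and over the fewer than $2T$ nodes. By (6), except with probability $\gamma/(100d)$, the $t$th profile satisfies $\Psi_s(\bar x)\le\theta/2$ for all $t$ and all $s\ge t$.

Suppose that this holds. At query $t$, we then have $\operatorname{st}(y_i)=\operatorname{st}_t(y_i)$ throughout $\mathcal E_i$. So every simulated answer equals the oracle's answer, and the real run coincides with the simulation. Its output is not informed. ∎

### 4.3 Completing the proofs

*Proof of Theorem 1.2.* We have $T\ge c_0k/(2n^2)$, so take $c=c_0/2$. If the algorithm outputs a distribution, append a step that samples a profile from it. By Lemma 4.2, for some fixed passwords the resulting profile is informed with probability at most $\gamma/(100d)$.

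By Lemma 4.1, the law of this profile is not an equilibrium. By the same lemma and Markov's inequality, an output distribution is an equilibrium with probability at most $24/100$. ∎

*Proof of Corollary 1.3.* Choose $k$ features and $k$ points on which they form a nonsingular $0/1$ matrix $H$. Its singular values are at most $k$, and their product is $|\det H|\ge1$. Hence at least half of them are at least $1/k$.

Let $E$ be the space of functions $f=\sum_i\alpha_im_i$ whose coefficient vector $\alpha$ lies in the span of the corresponding right singular vectors. Then $\dim E\ge k/2$, and
$$\|\alpha\|_1\le\sqrt k\,\|\alpha\|\le k^{3/2}\|H\alpha\|\le k^2\|f\|_\infty.$$
Run the construction with $E$ in place of the span of $m$. The coefficients of $\phi-\mathrm{id}$ have absolute sum at most some $J\le k^2\,\mathrm{poly}(n)\le4^n\mathrm{poly}(n)$, with $J\ge1$. The map $\mathrm{id}+(\phi-\mathrm{id})/J$ belongs to the restricted class, and its gain is $1/J$ times that of $\phi$. Lemma 4.1 uses no other deviation, so it holds at precision $\epsilon/J$. ∎

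## 5 Hardness of low-degree equilibria in two-player games

### 5.1 A cubic vector field

A *cubic field* is a map $F:\mathbb R^p\to\mathbb R^p$ of the form
$$F(g)=Cg+b-g^3,\qquad \sum_{a'}|C_{aa'}|+|b_a|\le1\ \text{ for every }a,$$
where powers are taken coordinatewise. Writing $s=\|g\|_\infty$, every such field satisfies
$$\langle g,F(g)\rangle\le p\,s\max\{s,1\}-s^4\le p^2.\tag{8}$$

**Lemma 5.1.** *For some absolute constant $\delta\in(0,1)$, it is PPAD-hard to find $g$ with $\|F(g)\|_\infty<\delta$, given a cubic field $F$.*

The proof is in Appendix A.

### 5.2 The game

Fix a cubic field and integers $r\ge t\ge1$. Let $R=\lceil4p^3/\delta\rceil$ and
$$\mathcal C=\operatorname{conv}\{(s,s^2,s^3):|s|\le R\}.$$
Linear optimization over $\mathcal C$ amounts to maximizing a cubic on an interval. Both players have strategy set $\mathcal X=\mathcal C^{pr}$, so $d=3pr$.

A strategy has $r$ *layers* $x^j=(x^j_1,x^j_2,x^j_3)\in(\mathbb R^p)^3$. Write $F[x^j]=Cx_1^j+b-x_3^j$, which is affine in $x^j$. For a small $\beta\in(0,1)$ chosen below, set
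$$\alpha_j=\beta^{\,r+1-j},\qquad \epsilon=\beta^{2r+2}.$$
The utility of playing $x$ against $y$ is, for either player,
$$\sum_{j=1}^r\Big(\big\langle x_1^j,\ y_1^j+\alpha_jF[y^j]\big\rangle-\tfrac12\langle\mathbf 1,x_2^j\rangle\Big).$$

Consider an $\epsilon$-approximate degree-$(2t+1)$ equilibrium that is a mixture of $Q$ product distributions. Draw a component $I$, and then draw $(x,y)$ from it. Define
$$g^j=\mathbb E[x_1^j\mid I],\qquad \hat g=\big(g^j,(g^j)^2,(g^j)^3\big)_{j\le r}.$$
The random vector $\hat g$ takes at most $Q$ values, all computable from the output.

Let $\mathbb B=[-R^3,R^3]^d$, which contains $\mathcal X$. Below, $O^*(\cdot)$ hides a factor bounded by an absolute polynomial in $p$ and $r$.

### 5.3 Nested expected fixed points

**Lemma 5.2.** *There is $\Delta=O^*(\sqrt\beta)$ with the following property. Let $w$ be a polynomial of degree at most $2t$ in the layers before $j$, with $0\le w\le1$ on $\mathbb B$. Then, for each $a\in[p]$,*
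$$\big|\mathbb E[w(\hat g)F_a(g^j)]\big|\le\frac{p^2}R\,\mathbb E\,w(\hat g)+\Delta.$$

*Proof.* Each point of $\mathcal C$ lists the first three moments of a distribution on $[-R,R]$. Draw $\xi$ from a fixed such representation of $x$, and independently draw $\zeta$ from one of $y$. Given $I$, the vectors $\xi$ and $\zeta$ are independent.

Fix $c\in[-R,R]^p$. The substitution $\xi^j\mapsto\xi^j+\sqrt\epsilon\,(c-\xi^j)$ acts affinely on the first three moments. It therefore induces an affine self-map $\psi$ of $\mathcal X$. The map $x\mapsto x+w(x)(\psi(x)-x)$ is then a deviation of degree at most $2t+1$. Its gain is
$$\mathbb E\Big[w(x)\Big(\sqrt\epsilon\,\big\langle c-\xi^j,\ \zeta^j-\xi^j+\alpha_jF(\zeta^j)\big\rangle-\tfrac\epsilon2\|c-\xi^j\|^2\Big)\Big].$$
The equilibrium conditions of the two players give
$$\begin{aligned}
\mathbb E\big[w(x)\langle c-\xi^j,\ \zeta^j-\xi^j+\alpha_jF(\zeta^j)\rangle\big]&\le O^*(\sqrt\epsilon),\\
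\mathbb E\big[w(y)\langle c-\zeta^j,\ \xi^j-\zeta^j+\alpha_jF(\xi^j)\rangle\big]&\le O^*(\sqrt\epsilon).
\end{aligned}\tag{9}$$

*The players nearly agree.* Take $w=1$ and add the inequalities in (9). Since $\sqrt\epsilon\le\beta\alpha_j$, we get $\mathbb E\|\xi^j-\zeta^j\|^2=O^*(\alpha_j)$. Conditional independence gives
$$\mathbb E\|\xi^j-g^j\|^2+\mathbb E\|\zeta^j-g^j\|^2=\mathbb E\|\xi^j-\zeta^j\|^2=O^*(\alpha_j).\tag{10}$$
The moment curve is $O^*(1)$-Lipschitz on $[-R,R]$. By Jensen's inequality, $\mathbb E\|x^j-\hat g^j\|^2$ and $\mathbb E\|y^j-\hat g^j\|^2$ are also $O^*(\alpha_j)$. These bounds hold for every layer.

*Earlier layers are nearly common knowledge.* Return to general $w$. By the Markov brothers' inequality, applied in each coordinate, $w$ is $O^*(1)$-Lipschitz on $\mathbb B$. It reads only layers $i$ with $\alpha_i\le\beta\alpha_j$. Hence $w(x)-w(\hat g)$ and $w(y)-w(\hat g)$ have $L^2$ norm $O^*(\sqrt{\beta\alpha_j})$.

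The inner products in (9) have $L^2$ norm $O^*(\sqrt{\alpha_j})$. By Cauchy–Schwarz, replacing both weights by $w(\hat g)$ costs $O^*(\alpha_j\sqrt\beta)$. Adding the two inequalities gives
$$\mathbb E\Big[w(\hat g)\Big(\|\xi^j-\zeta^j\|^2+\alpha_j\langle c-\xi^j,F(\zeta^j)\rangle+\alpha_j\langle c-\zeta^j,F(\xi^j)\rangle\Big)\Big]\le O^*(\alpha_j\sqrt\beta).$$
Drop the square and divide by $2\alpha_j$. Then replace $\xi^j$ and $\zeta^j$ by $g^j$, using (10) and $\alpha_j\le\beta$. We obtain
$$\mathbb E\big[w(\hat g)\langle c-g^j,F(g^j)\rangle\big]\le O^*(\sqrt\beta).$$
Now let $c$ be $\pm R$ times the $a$th unit vector, and apply (8). ∎

### 5.4 Counting dimensions

Set $\Lambda=6R^3\sqrt p/\delta$. Choose $\beta=2^{-\mathrm{poly}(p,r)}$ so that $2\Lambda^{2r}\Delta\le\delta/(4\sqrt p)$.

**Lemma 5.3.** *If $\|F(g^j)\|_\infty\ge\delta$ in every layer of every component, then*
$$Q\ge\sum_{i=0}^t\binom ri p^{-i}.$$

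*Proof.* For a polynomial $P$, write $\|P\|_\mu^2=\mathbb E\,P(\hat g)^2$. For $0\le j\le r$ and $0\le s\le t$, we construct a space $\mathcal W_{j,s}$ of polynomials of degree at most $s$ in the first $j$ layers, such that
$$\dim\mathcal W_{j,s}\ge\sum_{i=0}^s\binom jip^{-i},\qquad \sup_{\mathbb B}|P|\le\Lambda^j\|P\|_\mu\quad\text{for all }P\in\mathcal W_{j,s}.\tag{11}$$
The second property makes evaluation on the at most $Q$ values of $\hat g$ injective. So $Q\ge\dim\mathcal W_{r,t}$, which proves the lemma.

If $j=0$ or $s=0$, take the constants. Otherwise, abbreviate $F_a=F_a[x^j]$. Every $P\in\mathcal W_{j-1,s-1}$ satisfies
$$\sum_{a=1}^p\|F_aP\|_\mu^2\ge\delta^2\|P\|_\mu^2.$$
Diagonalize each quadratic form $P\mapsto\|F_aP\|_\mu^2$ with respect to $\|\cdot\|_\mu$. Some form has at least a $1/p$ fraction of its eigenvalues at or above $\delta^2/p$. Otherwise a nonzero $P$ would be orthogonal to all such eigenvectors of all $p$ forms, and would violate the last display.

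Fix such an $a$, and let $\mathcal U$ be the span of those eigenvectors. Define
$$\mathcal W_{j,s}=\mathcal W_{j-1,s}+F_a\,\mathcal U.$$
Take $P\in\mathcal U$ and $P'\in\mathcal W_{j-1,s}$ with $\|P\|_\mu=\|P'\|_\mu=1$. Apply Lemma 5.2 to $w=(P\pm P')^2/(4\Lambda^{2r})$ and subtract. This gives
$$|\mathbb E[PP'F_a]|\le\frac{p^2}R+2\Lambda^{2r}\Delta\le\frac\delta{2\sqrt p}.$$
By homogeneity, all $P\in\mathcal U$ and $P'\in\mathcal W_{j-1,s}$ satisfy
$$\|P'+F_aP\|_\mu^2\ge\|P'\|_\mu^2+\frac{\delta^2}p\|P\|_\mu^2-\frac\delta{\sqrt p}\|P\|_\mu\|P'\|_\mu\ge\frac12\Big(\|P'\|_\mu^2+\frac{\delta^2}p\|P\|_\mu^2\Big).$$
Hence the sum defining $\mathcal W_{j,s}$ is direct. Its dimension is at least $\dim\mathcal W_{j-1,s}+\frac1p\dim\mathcal W_{j-1,s-1}$, and Pascal's identity gives the first part of (11).

For the second part, $|F_a|\le3R^3$ on $\mathbb B$, so
$$\sup_{\mathbb B}|P'+F_aP|\le\Lambda^{j-1}\big(\|P'\|_\mu+3R^3\|P\|_\mu\big)\le\Lambda^j\|P'+F_aP\|_\mu.\qquad∎$$

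*Proof of Theorem 1.4.* Let $t=\lfloor(\ell-1)/2\rfloor$, and choose $r=\mathrm{poly}(p)$ with $r^\rho>3p^2t$. Then
$$\binom rtp^{-t}\ge\Big(\frac r{pt}\Big)^t>(3pr)^{(1-\rho)t}=d^{(1-\rho)t}.$$
By Lemma 5.3, any equilibrium within the stated mixture size has a component and a layer with $\|F(g^j)\|_\infty<\delta$. Checking all of them solves the problem of Lemma 5.1. The game and $\epsilon$ have bit length bounded by an absolute polynomial in $p$ and $r$. ∎

## 6 Conclusions and open problems

After a polynomial lift, the query complexity of $\Phi^m$-equilibria equals the rank of $m$ up to polynomial factors in $n$, whatever the features are. For polynomial deviations, the exponent of the algorithm of [ZAT+25] is optimal up to a constant factor already in two-player bilinear games.

Three restrictions remain. Theorem 1.2 concerns a lift of $m$, and we do not know how much of the lift is needed. Its number of players grows with the number of bits of oracle accuracy, so it does not cover exact oracles or a constant number of players. Finally, Theorem 1.4 concerns listed mixtures of product distributions. Its games are direct sums, so extending it to arbitrary succinct representations is likely to require a different construction.

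## Appendix A: Omitted proofs

*Proof of Proposition 2.1.* The set $\mathcal Y=\prod_i\Phi^{m_i}$ is compact and convex, of dimension $k_{\rm tot}$. Maintain a convex subset, initially all of $\mathcal Y$.

In round $t$, take the centroid of the current set and an expected fixed point $\mu_i^t$ of each of its components. Query the oracle at the means of these distributions, obtaining vectors $\tilde G_i^t$. The affine function
$$L_t(\phi)=\sum_i\big\langle\tilde G_i^t,\ \mathbb E_{\mu_i^t}[\phi_i(x_i)-x_i]\big\rangle$$
vanishes at the centroid and satisfies $|L_t|\le4Nd$ on $\mathcal Y$. If it vanishes on all of $\mathcal Y$, stop. Otherwise keep the part where $L_t\ge0$. A cut through the centroid retains at most a $1-1/e$ fraction of the volume [Grü60].

Suppose that some $\phi\in\mathcal Y$ has $L_t(\phi)>\epsilon/2$ in all rounds. Then $(1-s)\phi+s\mathcal Y$, with $s=\epsilon/(16Nd)$, survives every cut. Its relative volume is $s^{k_{\rm tot}}$, so this is impossible after $O(k_{\rm tot}\log(2Nd/\epsilon))$ rounds.

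By the minimax theorem, some convex combination of the $L_t$ is at most $\epsilon/2$ on $\mathcal Y$. Output the same combination of the products $\prod_i\mu_i^t$. To bound one player's gain, set the other components of $\phi$ to the identity. By multilinearity, the expected gradient under a product is the gradient at its mean. The oracle error adds at most $2d\cdot\epsilon/(4d)=\epsilon/2$. ∎

*Proof of Lemma 5.1.* For some constant accuracy, finding an approximate Nash equilibrium is PPAD-hard in polymatrix games of degree three with two actions per player and payoffs in $[0,1]$ [Rub18].

Represent mixed actions by $w_i\in[-1,1]$. After scaling by a constant, player $i$ receives $w_iH_i(w)$ plus a term independent of $w_i$. Here $H_i$ is affine in the other players' actions, and its coefficients, including the constant term, have absolute sum at most $1$. So for some constant $\tau\in(0,1/2)$, it is PPAD-hard to find $w$ with
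$$|H_i(w)|-w_iH_i(w)\le4\tau\qquad\text{for all }i.\tag{12}$$

Choose a constant $h$ with $\tau^{3^{-h}}>1-\tau$. By continuity, there is $\delta\in(0,\tau)$ such that $h$ applications of the increasing map $s\mapsto(s-\delta)^{1/3}$ take $\tau$ to at least $1-\tau$. Introduce variables $g_{i,1},\dots,g_{i,h}$, and define the cubic field
$$F_{i,1}(g)=H_i(g_{\cdot,h})-g_{i,1}^3,\qquad F_{i,s}(g)=g_{i,s-1}-g_{i,s}^3\quad(2\le s\le h).$$

Suppose that $\|F(g)\|_\infty<\delta$. Then $\|g\|_\infty^3\le\max\{\|g\|_\infty,1\}+\delta$, so $\|g\|_\infty\le1+\delta$. Let $w$ be $g_{\cdot,h}$ clipped to $[-1,1]$.

If $|H_i(w)|\le2\tau$, then (12) holds for $i$. If $H_i(w)>2\tau$, then $H_i(g_{\cdot,h})\ge\tau$. The choice of $h$ and $\delta$ gives $w_i\ge1-\tau$, so (12) holds again. The case $H_i(w)<-2\tau$ is symmetric. ∎
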